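\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal E}
\newcommand{\Ez}{\mathcal E_{\bf z}}
\newcommand{\Rz}{R_{\bf z}}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D_n}
\newcommand{\fz}{f_{\bf z}^{\delta}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{An elementary proof and a correction of the error bound for
thresholding orthogonal greedy learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scheme $\delta$-TOGL of Xu, Lin, Zeng and Xu fits least squares on
atoms whose correlation with the residual passes a threshold $\delta$.
In this paper we give a short, self-contained analysis of its
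generalization error. Their main theorem turns out to be false as
stated: with noisy outputs, a term linear in $\delta$ is missing. We
prove the theorem with this term added, deduce the original inequality
under additional conditions, and show that none of these conditions can
be dropped. The worst-case learning rate is $m^{-1/3}$ up to logarithms,
rather than $m^{-1/2}$. The proof encodes the estimator by its rounded
values at the sample points that maximize a determinant. Cramer's rule
and a union bound then take the place of symmetrization, covering
numbers and VC theory.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In dictionary-based supervised learning, a regression function $f_\rho$
is estimated from $m$ samples by a linear combination of $n$ given
atoms. Greedy learning builds the combination one atom at a time. Its
orthogonal version (OGL) takes the atom most correlated with the
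residual and then refits by least squares. Barron et al.\ \cite{BCDD}
proved that OGL attains the rate $(m/\log m)^{-1/2}$ for targets with
summable coefficients.

Xu, Lin, Zeng and Xu \cite{XLZX} proposed to accept any atom whose
normalized correlation is at least $\delta$, and called the resulting
scheme $\delta$-thresholding orthogonal greedy learning
($\delta$-TOGL). In the notation of Section 2, their main theorem
\cite[Theorem 4.1]{XLZX}, restated in \cite{XLZLX}, asserts that for
$0<\delta\le1/2$, with probability at least $1-t$,
\begin{equation}\label{claim}
\E(\pi_M\fz)-\E(f_\rho)\le C\B^2\Big(
\frac{\log m\,\log\frac1\delta\,\log\frac2t}{m\delta^2}
+\delta^2+n^{-2r}\Big),
\end{equation}
where $C$ depends only on the dimension and on $M$.

\subsection{Elements of the existing proof}

The argument in \cite{XLZX} has four elements.

$\bullet$ ``Greedy estimate'': the number of steps and the final
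residual are bounded following Temlyakov \cite{T08}.

$\bullet$ ``Auxiliary approximant'': a second, relaxed greedy algorithm
is run in $L^2_{\rho_X}$, and its convergence rate is taken from
\cite{LRSX}.

$\bullet$ ``Sample error of the approximant'': a Bernstein-type bound
is also taken from \cite{LRSX}.

$\bullet$ ``Sample error of the estimator'': a bound for truncated
$k$-term combinations is taken from \cite{XLFL}.

\subsection{Motivations of a new proof}

The last element contains the difficulty, since least squares
coefficients admit no useful a priori bound. The standard treatment
\cite{BCDD,GKKW} uses the uniform inequality of Lee, Bartlett and
Williamson \cite{LBW}, which rests on symmetrization. It then bounds
empirical covering numbers through the VC dimension of subgraphs.
Mourtada et al.\ \cite{MVZ} analyze truncated least squares by a short
leave-one-out argument, but their bound is in expectation and concerns
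one fixed subspace. Here the subspace depends on the data.

There is also a gap in the use of the first element. Inequality (6.6)
of \cite{XLZX} bounds the empirical error of $\fz$ in terms of
\emph{twice} that of a comparison function, whereas (6.7) there needs
the factor one. With noise, the difference is of constant order. This
gap cannot be filled: \emph{inequality \eqref{claim} is false in the
stated generality}. What we prove is therefore a corrected theorem.

\subsection{Our contributions}

$\bullet$ We prove the corrected bound for all $m$, $n$, $\B$ and
$0<\delta\le1/2$, and for every admissible choice of atoms. The greedy
estimate is kept and proved in full. The auxiliary approximant is
dropped. Both sample errors are handled by two short lemmas, which use
only Cramer's rule, Markov's inequality and $e^v\le1+v+v^2$ for
$|v|\le1$.

$\bullet$ For dictionaries of polynomial size and $\B\ge1$, we recover
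\eqref{claim} when there is no noise, and for arbitrary bounded noise
when $m\delta^3\le\log m\log\frac1\delta$. Examples show that these
restrictions are needed and that the corrected learning rate is sharp
up to logarithms.

The ingredients have a history. The union bound over functions
described by a few sample points is the compression argument of
Littlestone and Warmuth \cite{LW}. Interpolation nodes of maximal
determinant are known from Fekete points, Auerbach's lemma and
barycentric spanners \cite{AK}. The closest work we know is that of
Attias et al.\ \cite{AHKS}, who use discretized values to compress
linear regression approximately. Such a scheme produces a new predictor
that is about as good on the sample, whereas we must bound the error of
the given estimator. We do so by assigning the largest possible loss
wherever the stored values fail to control the estimator. A related
idea in classification is version space compression \cite{WHE}.

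\subsection{Organization}

Section 2 fixes the notation. Section 3 states an oracle inequality
that holds for every greedy metric, and Section 4 states the corrected
theorem. Section 5 contains the counterexamples. The proofs are in
Section 6, and Section 7 closes with two remarks.

\section{Preliminaries}

\subsection{Statistical learning theory}

Let ${\bf z}=(x_i,y_i)_{i=1}^m$ be independent samples from a
distribution $\rho$ on $X\times[-M,M]$. Put $f_\rho(x)=\mathbb E(y|x)$,
and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. We write
$\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$ and $\|\cdot\|_m$ for
the empirical inner product and norm, in which $y$ stands for the
vector $(y_i)_{i=1}^m$. The generalization and empirical errors are
$\E(f)=\mathbb E(f(x)-y)^2$ and $\Ez(f)=\|y-f\|_m^2$. We abbreviate
$$
R(f):=\E(f)-\E(f_\rho)=\|f-f_\rho\|_\rho^2,\qquad
\Rz(f):=\Ez(f)-\Ez(f_\rho).
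$$
The truncation $\pi_M$ onto $[-M,M]$ is $1$-Lipschitz and does not
increase $\Ez$. The noise level is
$\sigma:=\operatorname{ess\,sup}|y-f_\rho(x)|\le2M$.

\subsection{Greedy learning}

The dictionary $\D$ is a fixed set of $n$ measurable functions with
$\|g\|_m\le1$. As in \cite{XLZX}, for $r>0$ the assumption
$f_\rho\in\mathcal L_1^r$ with constant $\B>0$ means that some
$h=\sum_{g\in\D}a_gg$ satisfies
\begin{equation}\label{prior}
\sum_{g\in\D}|a_g|\le\B,\qquad
\sup_{x\in X}|f_\rho(x)-h(x)|\le\B n^{-r}.
\end{equation}
Given $k\ge0$ atoms that are linearly independent on the sample, we
call the minimizer $f$ of $\Ez$ over their span a \emph{$k$-term least
squares estimator}. Necessarily $k\le m$ and $\|f\|_m\le\|y\|_m\le M$.

\section{An oracle inequality for every greedy metric}

The probabilistic part of the analysis does not depend on how the atoms
are selected.

\begin{theorem}\label{oracle}
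Let $0<t<1$, and fix a measurable $h:X\to[-3M,3M]$. With probability at
least $1-t$, for all $k\ge0$, every $k$-term least squares estimator
$f$ satisfies
$$
R(\pi_Mf)\le2\big(\Ez(f)-\Ez(h)\big)+3R(h)
+CM^2\,\frac{k\log(3mn)+\log\frac2t}{m},
$$
where $C$ is an absolute constant.
\end{theorem}

Inequalities of this type are known from the empirical process
arguments in \cite{BCDD,GKKW}; our contribution is the proof. To apply
the theorem to a greedy scheme, one only has to count its steps and
bound its final residual.

\section{$\delta$-thresholding orthogonal greedy learning}

The scheme \cite[Algorithm 1 and rule (IV.2)]{XLZX} starts from $f_0=0$
and repeats the following steps for $j=0,1,\dots$, where $r_j=y-f_j$.

{\bf (I) Stopping criterion:} Output $\fz=f_j$ if
\begin{equation}\label{stop}
\max_{g\in\D}|\langle r_j,g\rangle_m|\le\delta\|r_j\|_m
\quad\text{or}\quad\|r_j\|_m\le\delta\|y\|_m.
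\end{equation}

{\bf (II) Greedy metric:} Otherwise let $g_{j+1}$ be any \emph{active}
atom, that is, one with
$|\langle r_j,g_{j+1}\rangle_m|\ge\delta\|r_j\|_m$.

{\bf (III) Projection:} Let $f_{j+1}$ minimize $\Ez$ over
$\operatorname{span}\{g_1,\dots,g_{j+1}\}$.

\begin{theorem}\label{main}
Let $0<t<1$ and $0<\delta\le1/2$, and assume \eqref{prior}. With
probability at least $1-t$, every run of $\delta$-TOGL satisfies
\begin{align*}
\E(\pi_M\fz)-\E(f_\rho)\le{}&
CM^2\,\frac{\delta^{-2}\log\frac1\delta\,\log(3mn)+\log\frac2t}{m}\\
&+4\sigma\B\delta+4\B^2\delta^2+5\B^2n^{-2r},
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

The essential difference from \eqref{claim} is the term
$4\sigma\B\delta$. When another term absorbs it, we obtain the original
inequality.

\begin{corollary}\label{cor}
Assume in addition that $m\ge2$, $n\le m^a$ and $\B\ge1$. If
\begin{equation}\label{range}
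m\delta^3\le\log m\,\log\tfrac1\delta
\qquad\text{or}\qquad\sigma\le\B\delta,
\end{equation}
then \eqref{claim} holds with probability at least $1-t$, with $C$
depending only on $a$ and $M$.
\end{corollary}

For $m^{1/(6r)}\le n\le m^a$ and $\delta=(m^{-1}\log^2m)^{1/3}$,
Theorem \ref{main} gives the rate $\mathcal O(m^{-1/3}\log^{2/3}m)$.
Both results also apply to the scheme TOGL of
\cite[Theorem 3.1]{XLZX}, in which the iteration number is a free
parameter: take it to be the first $j$ that satisfies \eqref{stop}.

\section{Counterexamples and sharpness}

In all the examples $M=1$, the atoms take the values $\pm1$, and
\eqref{prior} holds with $h=f_\rho$, hence for every $r$. We take
$r=1$. The set $X$ is finite and may be placed in $\mathbb R$, so the
dependence of $C$ on the dimension plays no role.

\subsection{The linear term is necessary}

\begin{proposition}\label{bias}
Let $2/m\le\delta\le1/2$. There is a learning problem with $\B=1$ and
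$n=m$ for which, with probability at least $1-2me^{-m\delta^2/8}$, no
atom is active at the start and $R(\pi_1\fz)\ge\delta/3$.
\end{proposition}

For the choice $\delta=m^{-1/4}$ made in \cite{XLZX}, the error is thus
at least $m^{-1/4}/3$ with probability tending to one, while
\eqref{claim} asserts $\mathcal O(m^{-1/2}\log^2m)$. More generally,
\eqref{claim} fails whenever $\delta\to0$ and
$m\delta^3/(\log m\log\frac1\delta)\to\infty$, because its right side
is then $o(\delta)$. Since no atom is active, the example applies to
every selection rule and every iteration number. It therefore refutes
\cite[Theorem 3.1]{XLZX} as well.

\subsection{A smaller threshold does not restore the rate}

\begin{proposition}\label{variance}
Let $N=N(m)$ be a power of $4$ with $N\to\infty$ and
$(N\log m)/m\to0$, and let $0<\delta<1/(6\sqrt N)$. There are learning
problems with $\B=1$ and $n=N+1$ for which the run that always takes
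the first active atom has $R(\pi_1\fz)\ge N/(2m)$ with probability
tending to one.
\end{proposition}

Taking $N\asymp\delta^{-2}$ shows that the term $(m\delta^2)^{-1}$ is
also needed. Now apply Proposition \ref{bias} if $\delta\ge m^{-1/3}$,
and Proposition \ref{variance} with $N\asymp m^{2/3}$ otherwise. It
follows that no threshold $\delta=\delta(m)$ gives a rate better than
$m^{-1/3}$ uniformly over problems and admissible runs.

\subsection{The conditions on $\B$ and $n$}

A lower bound on $\B$ is needed in \eqref{claim}. Let the only atom be
the constant $1$, let $y$ be a fair sign independent of $x$, let
$m\ge3$ be odd, and let $\delta<1/m$. The output is the mean of the
labels, so its error is at least $m^{-2}$. Yet $f_\rho=0$ satisfies
\eqref{prior} for every $\B>0$.

An upper bound on $n$ is needed too. Let $X$ consist of $2m$ equally
likely points, let $y=1$, and let $\D$ consist of all sign functions.
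Then $\sigma=0$ and we may take $\B=1$. One admissible output is the
atom that equals $1$ at the sampled points and $-1$ elsewhere. Its
error is at least $2$, while the right side of \eqref{claim} tends to
zero for $\delta=m^{-1/3}$.

\section{Proofs}

\subsection{Proof of Theorem \ref{oracle}}

After dividing $y$, $f$ and $h$ by $M$, we may assume $M=1$. We begin
with the usual exponential moment bound for a single function.

\begin{lemma}\label{single}
Fix a set $I$ of at most $k$ indices, and let $\phi:X\to[-3,3]$ depend
on the sample only through $(x_i)_{i\in I}$. For $s>0$, with
probability at least $1-2e^{-s}$,
$$
|\Rz(\phi)-R(\phi)|\le\tfrac12R(\phi)+72(k+s)/m.
$$
\end{lemma}

\begin{proof}
Condition on the samples indexed by $I$. Put $\mu=R(\phi)\le16$ and
$\xi_i=(\phi(x_i)-y_i)^2-(f_\rho(x_i)-y_i)^2$. Then $|\xi_i|\le16$ and
$|\xi_i|\le6|\phi(x_i)-f_\rho(x_i)|$. The $\xi_i$ with $i\notin I$ are
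independent, with $\mathbb E\xi_i=\mu$ and $\mathbb E\xi_i^2\le36\mu$.
For these $i$ and $\lambda=\pm1/72$, the inequality $e^v\le1+v+v^2$ on
$[-1,1]$ gives
$$
\mathbb Ee^{\lambda\xi_i}\le1+\lambda\mu+\mu/144
\le e^{\lambda\mu+\mu/144}.
$$
Hence $\zeta_i=\lambda(\xi_i-\mu)-\mu/144$ satisfies
$\mathbb Ee^{\zeta_i}\le1$ for $i\notin I$, while $\zeta_i\le1$ for
$i\in I$. By Markov's inequality,
$\mathbb P(\sum_{i=1}^m\zeta_i>k+s)\le e^{-s}$. The two signs of
$\lambda$ give the claim.
\end{proof}

Next we replace the estimators by finitely many functions of this kind.
A \emph{code of length $k$} consists of atoms $g_1,\dots,g_k$, indices
$i_1,\dots,i_k\in\{1,\dots,m\}$, and numbers
$q_1,\dots,q_k\in m^{-2}\mathbb Z\cap[-m,m]$. The set of these codes
does not depend on the sample and has at most $(3nm^4)^k$ elements.

Each code defines a function $\phi$. If $k=0$, or if
$\Delta:=\det(g_l(x_{i_j}))_{l,j\le k}$ vanishes, put $\phi=0$.
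Otherwise let $L_1,\dots,L_k$ be the Lagrange basis of
$\operatorname{span}\{g_1,\dots,g_k\}$ for the nodes
$x_{i_1},\dots,x_{i_k}$, and put
$$
U=\Big\{x:\max_j|L_j(x)|\le1\Big\},\qquad
\phi(x)=\begin{cases}
\pi_1\big(\sum_jq_jL_j(x)\big),&x\in U,\\
3,&x\notin U.
\end{cases}
$$
This function depends on the sample only through the nodes.

\begin{lemma}\label{code}
For every $k$-term least squares estimator $f$ there is a code of
length $k$ whose function satisfies
$$
R(\pi_1f)\le R(\phi)+4/m,\qquad\Rz(\phi)\le\Rz(f)+4/m.
$$
\end{lemma}

\begin{proof}
If $k=0$, then $f=\phi=0$. Otherwise take the atoms of $f$, and choose
the indices to maximize $|\Delta|$. The maximum is positive by linear
independence. By Cramer's rule, $L_j(x)\Delta$ is the determinant
obtained on replacing the node $x_{i_j}$ by $x$. Maximality therefore
shows that \emph{all sample points lie in $U$}.

Since $\|f\|_m\le1$, we have $|f(x_{i_j})|\le\sqrt m$, so we can choose
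$q_j$ within $m^{-2}$ of $f(x_{i_j})$. As $f=\sum_jf(x_{i_j})L_j$, it
follows that $|\phi-\pi_1f|\le k/m^2\le1/m$ on $U$. Thus, for
$|y|\le1$,
\begin{align*}
\big|(\phi(x)-y)^2-(\pi_1f(x)-y)^2\big|&\le4/m&&(x\in U),\\
(\pi_1f(x)-y)^2\le4&\le(\phi(x)-y)^2&&(x\notin U).
\end{align*}
Integration with respect to $\rho$ gives the first claim. Averaging the
first line over the sample and using $\Ez(\pi_1f)\le\Ez(f)$ gives the
second.
\end{proof}

Now put $s_k=\log(6/t)+k\log(6nm^4)$ and
$\varepsilon_k=72(k+s_k)/m$. Apply Lemma \ref{single} to $h$ with
$I=\emptyset$ and $s=s_0$, and to every code of every length $k$ with
$s=s_k$. The total probability of failure is at most
$\frac t3+\frac t3\sum_{k\ge0}2^{-k}=t$. Outside this event, for $f$
and $\phi$ as in Lemma \ref{code},
\begin{align*}
R(\pi_1f)&\le2\Rz(\phi)+2\varepsilon_k+4/m\\
&\le2\big(\Ez(f)-\Ez(h)\big)+2\Rz(h)+2\varepsilon_k+12/m\\
&\le2\big(\Ez(f)-\Ez(h)\big)+3R(h)+4\varepsilon_k+12/m.
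\end{align*}
This proves Theorem \ref{oracle}.\qed

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

The two deterministic estimates below follow \cite{T08,XLZX}. Let $h$
satisfy \eqref{prior}. The residual $r_j$ is orthogonal to
$g_1,\dots,g_j$ but not to $g_{j+1}$. So the selected atoms are
linearly independent on the sample, and $\fz=f_k$ is a $k$-term least
squares estimator for some $k$. Comparing $f_{j+1}$ with
$f_j+\langle r_j,g_{j+1}\rangle_mg_{j+1}$ gives
\begin{equation}\label{decrease}
\|r_{j+1}\|_m^2\le\|r_j\|_m^2-\langle r_j,g_{j+1}\rangle_m^2,
\end{equation}
which is at most $e^{-\delta^2}\|r_j\|_m^2$. If $k\ge1$, the scheme did
not stop at $j=k-1$, so $\delta^2<e^{-(k-1)\delta^2}$. Hence
\begin{equation}\label{steps}
k\le1+2\delta^{-2}\log\tfrac1\delta\le3\delta^{-2}\log\tfrac1\delta.
\end{equation}
Since $r_j$ is orthogonal to $f_j$, we also have
\begin{equation}\label{dual}
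\|r_j\|_m^2=\langle r_j,y\rangle_m
\le\|r_j\|_m\|y-h\|_m+\B\max_{g\in\D}|\langle r_j,g\rangle_m|.
\end{equation}
Either condition in \eqref{stop} now yields
$\|r_k\|_m\le\|y-h\|_m+\B\delta$: the first by \eqref{dual}, and the
second because $\|y\|_m\le\|y-h\|_m+\B$. Squaring, and using
$\|y-h\|_m\le\sigma+\B n^{-r}$, we get
\begin{equation}\label{residual}
\Ez(\fz)-\Ez(h)\le2\sigma\B\delta+2\B^2\delta^2+\B^2n^{-2r}.
\end{equation}

If $\B n^{-r}>M$, Theorem \ref{main} is trivial, since its left side is
at most $4M^2$. Otherwise $|h|\le2M$, and we insert \eqref{steps},
\eqref{residual} and $R(h)\le\B^2n^{-2r}$ into Theorem \ref{oracle}.
This proves Theorem \ref{main}.

Under the assumptions of Corollary \ref{cor}, we have
$\log(3mn)\le(a+3)\log m$, and each of $\log m$, $\log\frac1\delta$ and
$\log\frac2t$ is at least $\log2$. So every term in Theorem \ref{main}
other than $4\sigma\B\delta$ is bounded by a term of \eqref{claim}. The
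first condition in \eqref{range} gives
$\sigma\B\delta\le2M\B^2(m\delta^2)^{-1}\log m\log\frac1\delta$, and
the second gives $\sigma\B\delta\le\B^2\delta^2$.\qed

\subsection{Proofs of the lower bounds}

This subsection is not needed for the upper bounds. We use Hoeffding's
inequality \cite{H}: if $S=\sum_iZ_i$ with independent $|Z_i|\le c_i$,
then $\mathbb P(|S-\mathbb ES|\ge u)\le2\exp(-u^2/(2\sum_ic_i^2))$. We
also use Chernoff's bound that a binomial variable with mean $\nu$ lies
outside $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$.

\begin{proof}[Proof of Proposition \ref{bias}]
Let $x$ be uniform on $\{-1,1\}^m$, and let the atoms $w_1,\dots,w_m$
be the coordinate functions. Put $N=\lceil2/\delta\rceil\le m$ and
$y=w_J(x)$, where $J$ is uniform on $\{1,\dots,N\}$ and independent of
$x$. Then $f_\rho=\frac1N\sum_{j\le N}w_j$, so we may take $\B=1$. Each
$\mathbb E(yw_j(x))$ is $0$ or $1/N$, and $1/N\le\delta/2$. By
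Hoeffding's inequality, with probability at least
$1-2me^{-m\delta^2/8}$,
$$
\max_j|\langle y,w_j\rangle_m|<\delta=\delta\|y\|_m.
$$
Then no atom is active, $\fz=0$, and $R(0)=1/N\ge\delta/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{variance}]
Let $x$ be uniform on $N=4^p$ points, and let $y=\pm1$ be independent
of $x$ with mean $1/2$. Take the $4\times4$ matrix with $-1$ on the
diagonal and $1$ elsewhere, and let $w_1,\dots,w_N$ be the rows of its
$p$-th Kronecker power. They form an orthonormal basis of
$L^2_{\rho_X}$, and each has mean $N^{-1/2}$. The dictionary is
$w_1,\dots,w_N,1$, in this order. Since $f_\rho=1/2$, we may take
$\B=1$.

Let $m_x$ be the number of samples at $x$. With probability tending to
one, $m/(2N)\le m_x\le2m/N$ for all $x$. Condition on such inputs. Then
$\frac12\|u\|_\rho^2\le\|u\|_m^2\le2\|u\|_\rho^2$ for all functions $u$
on $X$. Let $\bar y(x)$ be the mean of the labels at $x$, so that
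$y-\bar y$ is empirically orthogonal to every such $u$. Write
$\bar y=\sum_jb_jw_j$. The coefficient
$b_j=\sum_iw_j(x_i)y_i/(Nm_{x_i})$ has mean $1/(2\sqrt N)$, and its
summands are bounded by $2/m$. Hence, with probability at least
$1-2Ne^{-m/(288N)}\to1$,
$$
\frac1{3\sqrt N}\le b_j\le\frac2{3\sqrt N}\qquad(1\le j\le N).
$$
On this event $\|y-\bar y\|_m^2=1-\|\bar y\|_m^2\ge1/9$, so the second
condition in \eqref{stop} never holds.

Suppose that the current estimator $f$ uses the atoms $w_j$ with
$j\in S\subsetneq\{1,\dots,N\}$. Then
$$
\sum_{j\notin S}b_j\langle y-f,w_j\rangle_m
=\langle y-f,\bar y-f\rangle_m=\|\bar y-f\|_m^2
\ge\frac12\sum_{j\notin S}b_j^2.
$$
So some $j\notin S$ has
$\langle y-f,w_j\rangle_m\ge b_j/2>\delta\ge\delta\|y-f\|_m$. The run
therefore selects all the $w_j$ and outputs $\bar y=\pi_1\bar y$.

Given the inputs, $R(\bar y)=\frac1N\sum_x(\bar y(x)-\frac12)^2$ has
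mean $\frac1N\sum_x\frac3{4m_x}\ge\frac{3N}{4m}$. It is an average of
$N$ independent terms with second moments $\mathcal O(N^2/m^2)$. By
Chebyshev's inequality, $R(\bar y)\ge N/(2m)$ with probability
$1-\mathcal O(1/N)$.
\end{proof}

\section{Concluding Remarks}

The errors of a truncated $k$-term least squares estimator are
controlled by $k$ atoms, $k$ sample points and $k$ rounded values. This
gives an elementary proof of the error bound for $\delta$-TOGL in its
corrected form, and of \eqref{claim} under the conditions of Corollary
\ref{cor}. We end with two remarks.

\begin{remark}
Inequality \eqref{claim} can be restored for all $0<\delta\le1/2$ by
changing the greedy metric to the weak one of \cite{T00}. Put
$\gamma_j=\max_{g\in\D}|\langle r_j,g\rangle_m|$, and accept any atom
with $|\langle r_j,g\rangle_m|\ge\gamma_j/2$. Stop after
$\lceil\delta^{-2}\rceil$ steps, or earlier if $\gamma_j=0$. We argue
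as in \cite[Theorem 2.3]{BCDD} with $e_j=\Ez(f_j)-\Ez(h)$. Inequality
\eqref{dual} gives $e_j\le2\B\gamma_j$. As long as $e_{j+1}>0$,
inequality \eqref{decrease} then gives
$e_{j+1}\le e_j-e_j^2/(16\B^2)$, and so
$1/e_{j+1}\ge1/e_j+1/(16\B^2)$. The final $e_j$ is thus at most
$16\B^2\delta^2$. For $m\ge2$, $n\le m^a$ and $\B\ge1$, Theorem
\ref{oracle} now yields \eqref{claim} for this scheme at every noise
level.
\end{remark}

\begin{remark}
Proposition \ref{bias} applies to every selection rule, but Proposition
\ref{variance} uses the freedom to take an arbitrary active atom. The
lower bound $m^{-1/3}$ therefore concerns $\delta$-TOGL as defined in
\cite{XLZX}, including the first-active-atom rule suggested there. It
does not exclude a better rate for the variant that always takes the
most correlated atom and uses a smaller threshold.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHKS} I. Attias, S. Hanneke, A. Kontorovich, M. Sadigurschi,
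Agnostic sample compression schemes for regression, arXiv:1810.01864.

\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and
adaptive routing, J. Comput. System Sci. 74 (2008) 97--114.

\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore,
Approximation and learning by greedy algorithms, Ann. Statist. 36
(2008) 64--94.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk, A
Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded
random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.

\bibitem{LBW} W. S. Lee, P. L. Bartlett, R. C. Williamson, Efficient
agnostic learning of neural networks with bounded fan-in, IEEE Trans.
Inform. Theory 42 (1996) 2118--2132.

\bibitem{LRSX} S. Lin, Y. Rong, X. Sun, Z. Xu, Learning capability of
relaxed greedy algorithms, IEEE Trans. Neural Netw. Learn. Syst. 24
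(2013) 1598--1608.

\bibitem{LW} N. Littlestone, M. K. Warmuth, Relating data compression
and learnability, Technical report, University of California, Santa
Cruz, 1986.

\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy,
Distribution-free robust linear regression, arXiv:2102.12919.

\bibitem{T00} V. N. Temlyakov, Weak greedy algorithms, Adv. Comput.
Math. 12 (2000) 213--227.

\bibitem{T08} V. N. Temlyakov, Relaxation in greedy approximation,
Constr. Approx. 28 (2008) 1--25.

\bibitem{WHE} Y. Wiener, S. Hanneke, R. El-Yaniv, A compression
technique for analyzing disagreement-based active learning, J. Mach.
Learn. Res. 16 (2015) 713--745.

\bibitem{XLFL} C. Xu, S. Lin, J. Fang, R. Li, Prediction-based
termination rule for greedy learning with massive data, Statist. Sinica
26 (2016) 841--860.

\bibitem{XLZLX} L. Xu, S. Lin, J. Zeng, X. Liu, Z. Xu, Greedy criterion
in orthogonal greedy learning, arXiv:1604.05993.

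\bibitem{XLZX} L. Xu, S. Lin, J. Zeng, Z. Xu, Greedy metrics in
orthogonal greedy learning, arXiv:1411.3553.

\end{thebibliography}
\end{document}
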